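# Cutting planes for semidefinite relaxations based on induced subgraphs of bounded clique number

Claude

*Autonomous unpublished manuscript*

**Abstract** Berman, Dür, Shaked-Monderer and Witzel separate a doubly nonnegative matrix from the completely positive cone, given a triangle-free principal submatrix that is not completely positive. We show that the submatrix need not be given and need not be triangle-free. Normalize cuts to have trace at most one. For fixed $r$ and a rational matrix $X$, we compute a copositive inequality that is violated, up to $\varepsilon$, as much as the best cut on any principal submatrix with clique number at most $r$. The time is polynomial in the size of $X$ and $\log(1/\varepsilon)$. For $r\le 4$ and a prescribed zero pattern, one semidefinite system of polynomial size implies all these cuts. For matrices with entries in $[0,1]$ and possibly no zeros, we match all scaled Hoffman–Pereira cuts of graphs of girth at least five up to $\varepsilon$, in time polynomial in the size of $X$ and $1/\varepsilon$. No semidefinite relaxation of polynomial size implies the Hoffman–Pereira cuts of all triangle-free graphs, even up to a fixed error.

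**Keywords** Completely positive matrices · Copositive cuts · Separation · Semidefinite lifts

## 1 Introduction

By a theorem of Burer [6], a large class of quadratic problems with continuous and binary variables can be stated as linear problems over the completely positive cone. Membership in this cone is NP-hard [11], so one usually optimizes over the larger doubly nonnegative cone. If the solution $X$ is not completely positive, the relaxation can be tightened by a *cut*, that is, a copositive matrix $K$ with $\langle K,X\rangle<0$. We call $-\langle K,X\rangle$ the *violation*, and we compare violations among matrices $K$ of trace at most one.

Berman, Dür, Shaked-Monderer and Witzel [2, Theorem 3.7] construct a cut from a Perron vector when $X$ is not completely positive and has a triangle-free graph. For other matrices, they apply the construction to a principal submatrix. This submatrix has to be triangle-free, and it has to be found. We will see that finding it is NP-hard (Proposition 3.9). Nevertheless, both requirements can be removed.

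- For fixed $r$ and rational $X$, the best cut over all principal submatrices whose graphs have clique number at most $r$ can be matched up to $\varepsilon$, in time polynomial in the size of $X$ and $\log(1/\varepsilon)$ (Theorem 3.4). The case $r=2$ gives a polynomial-time algorithm that returns a cut whenever the construction of [2] applies to some principal submatrix (Corollary 3.5).
- For $r\le4$ and a prescribed zero pattern, all these cuts follow from one explicit semidefinite system of polynomial size (Theorem 3.6).
- If $X$ is rational with entries in $[0,1]$, the scaled Hoffman–Pereira cuts of all graphs of girth at least five can be matched up to $\varepsilon$, in time polynomial in the size of $X$ and $1/\varepsilon$. No zeros are needed (Theorem 3.8). For semidefinite relaxations of polynomial size, girth five cannot be replaced by girth four (Theorem 3.11).

Section 2 collects facts on copositive matrices and on the depth of a cut. The results above are proved in Sect. 3. In Sect. 4 we apply them to the stable set problem and compare them with earlier cuts.

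We use the following notation. The all-ones vector and matrix are $e$ and $E$, the unit vectors are $e_i$, and $[n]=\{1,\dots,n\}$. The space $\mathcal S_n$ of symmetric matrices has the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\circ$ is the Hadamard product. We write $\mathcal N_n$ and $\mathcal S_n^+$ for the cones of nonnegative and of positive semidefinite matrices in $\mathcal S_n$, and put $\mathcal D_n=\mathcal S_n^+\cap\mathcal N_n$. The cones
$$\mathcal{COP}_n=\{K\in\mathcal S_n: x^TKx\ge0\text{ for all }x\ge0\},\qquad \mathcal{CP}_n=\operatorname{cone}\{xx^T:x\ge0\}$$
are dual to each other. For $n\le4$ we have $\mathcal{COP}_n=\mathcal S_n^+ +\mathcal N_n$ [9].

The graph $G(X)$ of $X$ has an edge $ij$ when $i\ne j$ and $X_{ij}\ne0$. Principal submatrices and induced subgraphs are written $X[S]$ and $G[S]$. A graph $G$ has adjacency matrix $A_G$, clique number $\omega(G)$ and stability number $\alpha(G)$. The comparison matrix $M(X)$ of $X\in\mathcal N_n$ is obtained by changing the signs of the off-diagonal entries. By [13, Theorem 5], if $X\in\mathcal N_n$ has a triangle-free graph, then
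$$X\in\mathcal{CP}_n\iff M(X)\succeq0. \tag{1}$$

The *Hoffman–Pereira matrix* $H_G$ of a triangle-free graph $G$ has entries $-1$ on the edges, $+1$ on the diagonal and on pairs at distance two, and $0$ elsewhere. It is copositive [16, Theorem 3.2]. For the 5-cycle it is the *Horn matrix* $H$, which is not in $\mathcal S_5^+ +\mathcal N_5$ [15].

A set has a *semidefinite lift of size $k$* if it is a linear image of the intersection of $\mathcal S_k^+$ with an affine subspace. Running times refer to the Turing model, and accuracies given as input are rational numbers in $(0,1)$.

## 2 Useful observations

Our first proposition completes a matrix that is copositive on the cliques of a graph. It is a form of the completion theorem of Hogben, Johnson and Reams [17], and the proof is the argument of Motzkin and Straus [24].

**Proposition 2.1** *Let $G$ be a graph on $[n]$ and $K\in\mathcal S_n$. Suppose that $K[Q]$ is copositive for every clique $Q$, and that $K_{ij}=(K_{ii}+K_{jj})/2$ for all nonadjacent $i\ne j$. Then $K\in\mathcal{COP}_n$.*

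*Proof* Let $x$ be a minimizer of $x^TKx$ on the standard simplex with minimal support. Suppose that the support contains nonadjacent vertices $i,j$. The form is affine along the line $x+t(e_i-e_j)$, so we can move along this line without increasing it until $x_i$ or $x_j$ vanishes. This contradicts minimality. Hence the support is a clique, and the minimum is nonnegative. □

For $X\in\mathcal N_n$, define the *depth*
$$\delta(X)=\sup\{-\langle K,X\rangle: K\in\mathcal{COP}_n,\ \operatorname{tr}K\le1\}.$$

**Proposition 2.2** *Let $X\in\mathcal N_n$.*

- (a) *The supremum is attained by a matrix with $|K_{ij}|\le(K_{ii}+K_{jj})/2$ for all $i,j$.*
- (b) *$\delta(X)>0$ if and only if $X\notin\mathcal{CP}_n$.*
- (c) *If $G(X)$ is triangle-free, then $\delta(X)=\max\{0,-\lambda_{\min}(M(X))\}$.*

*Proof* (a) Evaluating at $e_i+e_j$ shows that a copositive $K$ has $K_{ij}\ge-(K_{ii}+K_{jj})/2$. Lower every entry that exceeds $(K_{ii}+K_{jj})/2$ to this value. This does not increase $\langle K,X\rangle$. It preserves copositivity by Proposition 2.1, applied to the graph of the unchanged entries. The claim follows by compactness.

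(b) A copositive matrix of trace zero is nonnegative, by the lower bound in (a). Thus every cut has positive trace and can be normalized. Now use duality.

(c) By the Perron–Frobenius theorem, $M(X)$ has a unit eigenvector $u\ge0$ for $\lambda=\lambda_{\min}(M(X))$. The copositive matrix $K=H_{G(X)}\circ uu^T$ has trace one, and $\langle K,X\rangle=u^TM(X)u=\lambda$. Hence $\delta(X)\ge t:=\max\{0,-\lambda\}$. On the other hand, $X+tI\in\mathcal{CP}_n$ by (1), which gives $\delta(X)\le t$. □

For $X$ with unit diagonal and connected graph, the matrix $K$ in (c) is the cut of [2], which is therefore a deepest cut. The quantity that we want to match is
$$\delta_r(X)=\max\{\delta(X[S]):\ \emptyset\ne S\subseteq[n],\ \omega(G(X)[S])\le r\}.$$
For a matrix with unit diagonal, $\delta_2(X)$ is the best violation that the construction of [2] achieves if all principal submatrices are tried.

## 3 Cutting planes

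Copositive cuts go back to Bomze, Locatelli and Tardella [5], and were applied to the clique problem in [4]. Separation for $5\times5$ matrices was developed in [7, 12] and completed by Burer and Dong [8]. Dong and Anstreicher [12] also treat larger matrices with a given block structure. The method of Sponsel and Dür [26] applies to arbitrary matrices, but has no polynomial bound on its running time.

Korda, Laurent, Magron and Steenkamp [19] split a completely positive matrix over the maximal cliques of its graph. For one given matrix with clique number at most four, such a splitting turns complete positivity into a semidefinite feasibility problem. In our setting $G(X)$ is arbitrary. It may have exponentially many maximal cliques, and exponentially many maximal sets $S$ may occur in $\delta_r(X)$.

Parrilo's sum-of-squares hierarchy does not capture these cuts exactly, since no fixed level contains all diagonal scalings of the Horn matrix [10]. Baek and Vargas [1] recently gave a sum-of-squares certificate for every Hoffman–Pereira matrix, with a multiplier that depends on the matrix. We need certificates for exponentially many matrices and their scalings within one space of polynomial dimension.

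Our strategy is to separate over a larger but tractable family of inequalities. This is how Grötschel, Lovász and Schrijver handle the clique inequalities of the stable set polytope [14, Sect. 9.3].

### 3.1 Generating copositive cuts from lifted inequalities

We will write down valid inequalities in $X$ and auxiliary variables $y$, and then look for combinations in which $y$ cancels. In the next definition, $W$ is the vector of multipliers of such a combination.

**Definition 3.1** A *lifted system* for a graph $G$ on $[n]$ consists of a convex body $\mathcal W\subset\mathbb R^d$ and rational linear maps $\Phi:\mathbb R^d\to\mathcal S_n$ and $c:\mathbb R^d\to\mathbb R^q$ with the following property. For every $x\ge0$ whose support is a clique of $G$, there is $y\in\mathbb R^q$ with $\|y\|_\infty\le(e^Tx)^2$ and
$$x^T\Phi(W)x+c(W)^Ty\ge0\quad\text{for all }W\in\mathcal W. \tag{2}$$
A matrix $\Phi(W)$ with $W\in\mathcal W$ and $c(W)=0$ is called *derivable*.

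We call $\mathcal W$ *tractable* if a rational ball inside it and one around it are given, and if the maximum of a rational linear function on $\mathcal W$ can be computed within $\eta$ in time polynomial in the size of the data and $\log(1/\eta)$. Products of tractable bodies are tractable.

**Theorem 3.2** *Suppose that we are given a lifted system for $G$ with tractable $\mathcal W$, a rational $X\in\mathcal N_n$ with $G(X)\subseteq G$, and $\varepsilon>0$. In time polynomial in the size of the data and $\log(1/\varepsilon)$, one can compute a rational $K\in\mathcal{COP}_n$ with $\operatorname{tr}K\le1$ and*
$$\langle K,X\rangle\le\langle K',X\rangle+\varepsilon\quad\text{for every derivable }K'\text{ with }\operatorname{tr}K'\le1 .$$

*Proof* For $W\in\mathbb R^d$, put $\Psi(W)=\Phi(W)+\|c(W)\|_1E$ and
$$f(W)=\langle\Psi(W),X\rangle+\langle E,X\rangle\max\{0,\operatorname{tr}\Psi(W)-1\}.$$
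Since $\langle E,X\rangle\ge0$, the function $f$ is convex. It has a Lipschitz constant of polynomial bit size.

Tractability provides a weak validity oracle for $\mathcal W$. By [14, Sects. 4.3 and 4.4], this gives a weak membership oracle and then weak minimization of $f$ over $\mathcal W$, both in polynomial time. The resulting point may lie slightly outside $\mathcal W$. A small step towards the center of the inner ball moves it inside, and the Lipschitz bound controls the change in $f$. We thus obtain a rational $W\in\mathcal W$ with $f(W)\le\min_{\mathcal W}f+\varepsilon$.

By (2) and the bound on $y$, the matrix $\Psi(W)$ is copositive on every clique of $G$. For nonadjacent $i\ne j$, replace its $(i,j)$ entry by the mean of the two corresponding diagonal entries. This changes neither the trace nor the inner product with $X$, and the result is copositive by Proposition 2.1. Let $K$ be this matrix divided by $\tau=\max\{1,\operatorname{tr}\Psi(W)\}$.

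Then $\operatorname{tr}K\le1$, so all entries of $K$ are at least $-1$. Hence
$$\langle K,X\rangle=\langle\Psi(W),X\rangle-(\tau-1)\langle K,X\rangle\le\langle\Psi(W),X\rangle+(\tau-1)\langle E,X\rangle=f(W).$$
Finally, if $K'=\Phi(W')$ with $W'\in\mathcal W$, $c(W')=0$ and $\operatorname{tr}K'\le1$, then $f(W')=\langle K',X\rangle$. □

### 3.2 Separating over all submatrices with bounded clique number

Fix $r$, and let $G$ be any graph on $[n]$. Let $\mathcal Q$ be the set of nonempty cliques of $G$ with at most $r$ vertices. For $Q\in\mathcal Q$, let $\mathcal Q_Q=\{T\in\mathcal Q:T\supseteq Q\}$.

We introduce symbols $y_{ij,R}=y_{ji,R}$ for $R\subseteq[n]$ with $|R|\le2r$ and $i,j\in R$, where $i=j$ is allowed. If $R$ is not a clique, we set $y_{ij,R}=0$. If $R=\{i,j\}$ is a clique, we set $y_{ij,R}=X_{ij}$. The remaining $O(n^{2r})$ symbols are the auxiliary variables. For $Q\in\mathcal Q$ and a symmetric matrix $B$ indexed by $Q$, define
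$$Y^Q(B)=\Big(\sum_{i,j\in Q}B_{ij}\,y_{ij,T\cup U}\Big)_{T,U\in\mathcal Q_Q}.$$

To see what the variables mean, let $X=xx^T$, where $x\ge0$ is supported on a clique. Put $z_R=1$ if $R\subseteq\operatorname{supp}x$ and $z_R=0$ otherwise. Then
$$y_{ij,R}=x_ix_jz_R \tag{3}$$
agrees with the two conventions above, and $|y_{ij,R}|\le(e^Tx)^2$. Since $z_{T\cup U}=z_Tz_U$, these values give
$$Y^Q(B)=(x_Q^TBx_Q)\,zz^T\succeq0\quad\text{for every copositive }B, \tag{4}$$
where $x_Q=(x_i)_{i\in Q}$ and $z=(z_T)_{T\in\mathcal Q_Q}$.

The conditions $Y^Q(B)\succeq0$ do not refer to any set $S$. The next lemma shows that they imply every copositive inequality on every $S$ with $\omega(G[S])\le r$. Its proof uses the inclusion–exclusion familiar from lift-and-project methods [20, 23]. We apply it to the indicators of the support of $x$, which are unaffected by positive diagonal scaling.

**Lemma 3.3** *Let $\omega(G[S])\le r$. For each nonempty clique $Q\subseteq S$, define $p^Q\in\mathbb R^{\mathcal Q_Q}$ by $p^Q_T=(-1)^{|T\setminus Q|}$ if $T\subseteq S$, and $p^Q_T=0$ otherwise. Then for every symmetric $B$ indexed by $S$,*
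$$\sum_{Q\in\mathcal Q,\ Q\subseteq S}(p^Q)^T\,Y^Q(B[Q])\,p^Q=\sum_{\substack{i,j\in S\\ i=j\text{ or }ij\in G}}B_{ij}X_{ij}, \tag{5}$$
*identically in $X$ and the auxiliary variables.*

*Proof* Only symbols $y_{ij,R}$ with $R$ a clique in $S$ contribute to the left-hand side. Such a clique has at most $r$ vertices, so every set between $Q$ and $R$ belongs to $\mathcal Q_Q$.

Fix $Q\subseteq R$. If $T,U\supseteq Q$ and $T\cup U=R$, then each element of $R\setminus Q$ lies in $T$ only, in $U$ only, or in both. Therefore
$$\sum_{T\cup U=R}p^Q_Tp^Q_U=(-1-1+1)^{|R\setminus Q|}=(-1)^{|R\setminus Q|}.$$
For an ordered pair $(i,j)$, the coefficient of $B_{ij}y_{ij,R}$ is thus $\sum_{\{i,j\}\subseteq Q\subseteq R}(-1)^{|R\setminus Q|}$. This equals $1$ if $R=\{i,j\}$ and $0$ otherwise. □

We can now prove the main result.

**Theorem 3.4** *Fix $r\ge1$. Given a rational $X\in\mathcal N_n$ and $\varepsilon>0$, one can compute a rational $K\in\mathcal{COP}_n$ with*
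$$\operatorname{tr}K\le1,\qquad\langle K,X\rangle\le-\delta_r(X)+\varepsilon$$
*in time polynomial in the size of $X$ and $\log(1/\varepsilon)$. In particular, $K$ separates $X$ from $\mathcal{CP}_n$ whenever $\delta_r(X)>\varepsilon$.*

*Proof* Take $G=G(X)$. For $Q\in\mathcal Q$ and $m=|\mathcal Q_Q|$, let
$$\mathcal W_Q=\operatorname{conv}\{B\otimes P:\ B\in\mathcal{COP}_{|Q|},\ |B_{ij}|\le1\text{ for all }i,j,\ P\in\mathcal S_m^+,\ \operatorname{tr}P\le m\}.$$
This is a compact subset of $\mathcal S_{|Q|}\otimes\mathcal S_m$ containing $0$. Let $\mathcal W=\prod_Q\mathcal W_Q$. Assign to $B\otimes P$ the linear form $\langle P,Y^Q(B)\rangle$ in $(X,y)$, extend linearly, and sum over $Q$. Write the result as $\langle\Phi(W),X\rangle+c(W)^Ty$. By (3) and (4), this is a lifted system for $G$, and it has polynomial size.

Choose $S$ attaining $\delta_r(X)$, and choose $B$ attaining $\delta(X[S])$ as in Proposition 2.2(a). Take the multiplier $B[Q]\otimes p^Q(p^Q)^T\in\mathcal W_Q$ for $Q\subseteq S$, and $0$ for all other $Q$. By (5), we obtain a derivable $K'$ with
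$$\operatorname{tr}K'=\operatorname{tr}B\le1,\qquad \langle K',X\rangle=\langle B,X[S]\rangle=-\delta_r(X).$$
The claim follows from Theorem 3.2 once we show that each $\mathcal W_Q$ is tractable.

*Inner and outer balls.* We use the basis of tensors $B'\otimes P'$, where $B'$ and $P'$ are symmetric 0–1 matrices with exactly one entry 1 on or above the diagonal. All coordinates on $\mathcal W_Q$ are at most $m$ in absolute value. For $s=\pm1$, both $\frac14(E+sB')\otimes(I+P')$ and $\frac14(E-sB')\otimes(I-P')$ lie in $\mathcal W_Q$. So does their mean, $\frac14(E\otimes I+sB'\otimes P')$. Thus $\mathcal W_Q$ contains the cross-polytope of radius $\frac14$ centered at $\frac14E\otimes I$.

*Linear functions.* A rational linear function on $\mathcal W_Q$ has the form $B\otimes P\mapsto\langle L(B),P\rangle$, with a rational linear map $L$. Its maximum is at most $\gamma\ge0$ if and only if
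$$\gamma I-mL(B)\succeq0\quad\text{for all copositive }B\text{ with entries in }[-1,1]. \tag{6}$$
A symmetric matrix $Z$ is positive semidefinite exactly when all coefficients of the polynomial $\det(sI+Z)$ are nonnegative. For $Z=\gamma I-mL(B)$, these coefficients are polynomials of degree at most $m$ in at most $r(r+1)/2$ variables. They can be computed in polynomial time by interpolation.

Expressing copositivity of $B$ takes at most $r$ further variables. Hence (6) is a first-order sentence over the reals with a fixed number of variables. Such sentences can be decided in time polynomial in the number, the degrees and the bit sizes of their polynomials [25]. Bisection on $\gamma$ now gives the maximum to the required accuracy. □

Unless P = NP, the running time cannot also be polynomial in $r$. Indeed, the case $r=n$ solves the weak membership problem for $\mathcal{CP}_n$, which is NP-hard [11].

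For triangle-free submatrices, the additive error can be removed.

**Corollary 3.5** *There is a polynomial-time algorithm that, given a rational $X\in\mathcal D_n$, returns a rational cut whenever some principal submatrix of $X$ has a triangle-free graph and is not completely positive. For $\theta\in(0,1)$, a cut of trace at most one and violation at least $(1-\theta)\delta_2(X)$ is then found in time polynomial in the size of $X$ and $\log(1/\theta)$.*

*Proof* Let $q$ be a common denominator of the entries of $X$, and let $\beta=1+q\langle E,X\rangle$. The eigenvalues of the integer matrix $qM(X[S])$ have modulus at most $\beta$, and the product of the nonzero ones is a nonzero integer. So each nonzero eigenvalue has modulus at least $\beta^{-n}$. By Proposition 2.2(c), $\delta_2(X)>0$ implies $\delta_2(X)\ge1/(q\beta^n)$. Apply Theorem 3.4 with $\varepsilon=\theta/(q\beta^n)$. For the first statement, take $\theta=\frac12$. □

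For $r\le4$, the conditions on $Y^Q(B)$ can be enforced by linear matrix inequalities. Let $\mathcal R_r(G)$ be the cone of all $X\in\mathcal S_n$ with $G(X)\subseteq G$ for which the auxiliary variables can be chosen so that, for every $Q\in\mathcal Q$,
$$\big(y_{ij,T\cup U}\big)_{(i,T),(j,U)\in Q\times\mathcal Q_Q}\succeq0,\qquad \big(y_{ij,T\cup U}\big)_{T,U\in\mathcal Q_Q}\succeq0\ \text{ for all }i\ne j\text{ in }Q. \tag{7}$$
This system has polynomial size. For $r=2$ it consists of one matrix of order $1+\deg(i)$ for each vertex $i$, together with one $2\times2$ matrix and one sign condition for each edge.

**Theorem 3.6** *Let $r\le4$, and let $G$ be any graph on $[n]$.*

- (a) *Every $X\in\mathcal{CP}_n$ with $G(X)\subseteq G$ belongs to $\mathcal R_r(G)$.*
- (b) *If $X\in\mathcal R_r(G)$, then $X[S]$ is completely positive for every $S$ with $\omega(G[S])\le r$.*

*Proof* (a) Such an $X$ is a sum of matrices $xx^T$ with $x\ge0$ supported on a clique. With the values (3), the matrices in (7) are $(x_Q\otimes z)(x_Q\otimes z)^T$ and $x_ix_jzz^T$. Both are positive semidefinite.

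(b) The first condition in (7) gives $Y^Q(bb^T)\succeq0$ for all $b\in\mathbb R^Q$. The second gives $Y^Q(e_ie_j^T+e_je_i^T)\succeq0$ for $i\ne j$. Since $|Q|\le4$, these arguments generate the copositive cone, so $Y^Q(B)\succeq0$ for all copositive $B$. By (5), $\langle B,X[S]\rangle\ge0$ for every copositive $B$ indexed by $S$. □

The bound $r\le4$ is sharp. If $r\ge5$ and $G$ is the complete graph on five vertices, then (a) and (b) force the cone to be $\mathcal{CP}_5$. This cone has no semidefinite lift, because its dual has none [3].

### 3.3 Separating a matrix that may have no zeros

The matrix $H_F\circ uu^T$ is copositive for every triangle-free graph $F$ and every $u\ge0$. It may cut off $X$ even when $F$ is unrelated to $G(X)$. We now optimize over both $F$ and $u$.

For any graph $F$ on $[n]$, let $\Gamma(i)$ be the set of neighbors of $i$, and define $\widetilde H_F\in\mathcal S_n$ by
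$$(\widetilde H_F)_{ii}=1,\qquad(\widetilde H_F)_{jk}=|\Gamma(j)\cap\Gamma(k)|-(A_F)_{jk}\quad(j\ne k).$$
If $F$ has girth at least five, that is, no cycle of length three or four, then $\widetilde H_F=H_F$. Our construction rests on the following identity, in which $m_{ij}=\min\{x_i,x_j\}$:
$$x^T\widetilde H_Fx=\sum_i\Big(x_i-\sum_{j\in\Gamma(i)}m_{ij}\Big)^2+\sum_i\sum_{\substack{j,k\in\Gamma(i)\\ j\ne k}}(x_jx_k-m_{ij}m_{ik}).$$
All terms are nonnegative for $x\ge0$, and the functions $m_{ij}$ do not depend on $F$. We prove the identity in a lifted form that includes scalings.

Let $N$ be a positive integer and $V=[n]\times\{0,\frac1N,\dots,1\}$. For $v=(i,a)$ and $w=(j,b)$ in $V$, put $\hat X_{vw}=abX_{ij}$. For each $v\in V$, introduce a symmetric matrix $Z^v$ indexed by $V$. We set $Z^v_{vv}=\hat X_{vv}$, and its other entries are auxiliary variables. Consider the conditions
$$Z^v\succeq0\qquad(v\in V), \tag{8}$$
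$$\hat X_{ww'}-Z^v_{ww'}\ge0\qquad(v,w,w'\text{ distinct}), \tag{9}$$
$$D_{vw}:=2Z^v_{vw}-Z^v_{ww}+2Z^w_{wv}-Z^w_{vv}-2\hat X_{vw}=0\qquad(v\ne w). \tag{10}$$
Let $\mathcal M_N$ be the cone of all $X\in\mathcal S_n$ for which they can be satisfied. It has a semidefinite lift of size polynomial in $n$ and $N$.

**Lemma 3.7** *Let $F$ be a graph on $[n]$ and $u\in\{0,\frac1N,\dots,1\}^n$. Identify $i$ with $(i,u_i)\in V$, and let $p^i=e_i-\sum_{j\in\Gamma(i)}e_j\in\mathbb R^V$. Then, identically in $X$ and the auxiliary variables,*
$$\langle\widetilde H_F\circ uu^T,X\rangle=\sum_i(p^i)^TZ^ip^i+\sum_i\sum_{\substack{j,k\in\Gamma(i)\\ j\ne k}}(\hat X_{jk}-Z^i_{jk})+\sum_{ij\in F}D_{ij}. \tag{11}$$
*Here the pairs $(j,k)$ are ordered, and each edge is counted once.*

*Proof* We have
$$(p^i)^TZ^ip^i=\hat X_{ii}+\sum_{j\in\Gamma(i)}(Z^i_{jj}-2Z^i_{ij})+\sum_{\substack{j,k\in\Gamma(i)\\ j\ne k}}Z^i_{jk}.$$
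Hence all auxiliary variables cancel on the right-hand side of (11). What remains is
$$\sum_i\hat X_{ii}-2\sum_{ij\in F}\hat X_{ij}+\sum_{j\ne k}|\Gamma(j)\cap\Gamma(k)|\,\hat X_{jk},$$
which is the left-hand side. □

**Theorem 3.8** *Let $\varepsilon>0$ and $N=\lceil4n^3/\varepsilon\rceil$. Let $\mathcal H$ be the set of all matrices $\widetilde H_F\circ uu^T$, where $F$ is a graph on $[n]$, $u\ge0$ and $\|u\|_2\le1$. It contains $H_F\circ uu^T$ for all such $u$ whenever $F$ has girth at least five.*

- (a) *We have $\mathcal{CP}_n\subseteq\mathcal M_N$. Every $X\in\mathcal M_N$ with entries in $[0,1]$ satisfies $\langle K',X\rangle\ge-\varepsilon$ for all $K'\in\mathcal H$.*
- (b) *Given a rational $X\in\mathcal S_n$ with entries in $[0,1]$, one can compute a rational $K\in\mathcal{COP}_n$ with $\operatorname{tr}K\le1$ and $\langle K,X\rangle\le\langle K',X\rangle+\varepsilon$ for all $K'\in\mathcal H$. The time is polynomial in the size of $X$ and $1/\varepsilon$.*

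*Proof* (a) Let $X=xx^T$ with $x\ge0$. For $v=(i,a)$, put $\xi_v=ax_i$. Define vectors $m^v$ by $m^v_w=\min\{\xi_v,\xi_w\}$, and let $Z^v=m^v(m^v)^T$. Then $Z^v_{vv}=\hat X_{vv}$, and (8) and (9) hold. Moreover,
$$D_{vw}=-2(\xi_v-m^v_w)(\xi_w-m^v_w)=0.$$
Since $\mathcal M_N$ is a convex cone, it contains $\mathcal{CP}_n$.

Now let $X$ have entries in $[0,1]$, and let $\widetilde H_F\circ uu^T\in\mathcal H$. Round the entries of $u$ down to multiples of $1/N$, obtaining $\bar u$. The entries of $\widetilde H_F\circ X$ have modulus at most $n$, so its spectral norm is at most $n^2$. Therefore
$$\big|\langle\widetilde H_F\circ(uu^T-\bar u\bar u^T),X\rangle\big|=\big|(u-\bar u)^T(\widetilde H_F\circ X)(u+\bar u)\big|\le\frac{2n^3}{N}\le\frac\varepsilon2. \tag{12}$$
If $X\in\mathcal M_N$, then $\langle\widetilde H_F\circ\bar u\bar u^T,X\rangle\ge0$ by (11). This proves (a).

(b) Take multipliers in $\{P\succeq0:\operatorname{tr}P\le n\}$ for each condition (8), in $[0,1]$ for each ordered triple in (9), and in $[-1,1]$ for each pair in (10). The product of these sets is tractable. The entries of the matrices $Z^v$ in (a) lie in $[0,(e^Tx)^2]$, so we have a lifted system for the complete graph.

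By (11), each $\widetilde H_F\circ\bar u\bar u^T$ is derivable, and its trace is $\|\bar u\|_2^2\le1$. Apply Theorem 3.2 with accuracy $\varepsilon/2$, and use (12). □

### 3.4 Two limitations

The algorithm of Corollary 3.5 returns a cut, but it does not return a submatrix. The next result explains why.

**Proposition 3.9** *It is NP-complete to decide whether a rational doubly nonnegative matrix has a principal submatrix that has a triangle-free graph and is not completely positive.*

*Proof* The problem is in NP by (1). Let $F$ be a graph with $m$ vertices, let $1\le k\le m$, and put $t=1/(3m)$. Consider the nonnegative matrix
$$X=\begin{pmatrix}2I+A_{C_5}+(k-1)t^2e_1e_1^T& t\,e_1e^T\\ t\,ee_1^T& I+\frac1{2m}A_F\end{pmatrix}.$$
The lower right block is $\succeq\frac12I$, and $2I+A_{C_5}\succeq\frac13I$. The Schur complement is therefore $\succeq(\frac13-2mt^2)I\succ0$. Thus $X$ is doubly nonnegative.

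Let $X[S]$ have a triangle-free graph. If $S$ does not contain vertex 1 of the cycle, then $M(X[S])$ is diagonally dominant, and $X[S]$ is completely positive by (1).

Otherwise, the vertices of $F$ in $S$ form a stable set, say of size $\ell$. Eliminating them from $M(X[S])$ by a Schur complement leaves a principal submatrix of
$$2I-A_{C_5}+(k-1-\ell)t^2e_1e_1^T.$$
The matrix $2I-A_{C_5}$ is positive semidefinite and has $e$ in its kernel. Hence $X[S]$ is completely positive if $\ell<k$. If $S$ consists of the whole cycle and a stable set of size $\ell\ge k$, then $X[S]$ has a triangle-free graph and is not completely positive. A submatrix of the required kind thus exists exactly when $\alpha(F)\ge k$. □

Next we show that Theorem 3.8(a) has no analogue for the matrices $H_F$ of all triangle-free graphs. We use a theorem of Lee, Raghavendra and Steurer [22, Theorem 1.8] in the following form.

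Suppose that $f:\{0,1\}^h\to\mathbb R_+$ is not a sum of squares of multilinear polynomials of degree at most $d$ on $\{0,1\}^h$. Then there is $C>0$ such that, for $n\ge2h$, every representation
$$f(x_S)=\langle P_S,Z_x\rangle\qquad(S\subseteq[n],\ |S|=h,\ x\in\{0,1\}^n) \tag{13}$$
with $P_S,Z_x\in\mathcal S_k^+$ has $k\ge C(n/\log n)^{d/2}$. Here $x_S$ lists the coordinates in $S$ in increasing order.

Split $5m$ binary variables into five consecutive blocks of size $m$, and let $s(x)\in\mathbb R^5$ be the vector of block sums. For $\varepsilon\ge0$, put
$$f_m(x)=s(x)^THs(x)+5m\varepsilon\ \ge0.$$
The next proof combines a standard symmetrization with a comparison of lowest-order terms. For related arguments about the Horn matrix, see [21].

**Lemma 3.10** *Fix $d$ and $\varepsilon\ge0$. For all sufficiently large $m$, the function $f_m$ is not a sum of squares of multilinear polynomials of degree at most $d$ on $\{0,1\}^{5m}$.*

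*Proof* For $t\in[0,1]^5$, choose the $x_i$ independently, with mean $\mu_i=t_l$ in block $l$. A multilinear $g$ has the expansion $g(x)=\sum_T\partial_Tg(\mu)\prod_{i\in T}(x_i-\mu_i)$. Hence
$$\mathbb E\,g^2=\sum_T(\partial_Tg(\mu))^2\prod_{i\in T}\mu_i(1-\mu_i).$$
Suppose that $f_m$ is a sum of squares as in the statement. Taking expectations and dividing by $m^2$ gives
$$t^THt+\frac1m\Big(5\varepsilon+\sum_lt_l(1-t_l)\Big)=\sum_{\beta\in\mathbb Z_+^5,\ |\beta|\le d}\sigma_\beta(t)\,w_\beta(t),$$
where $w_\beta=\prod_l(t_l(1-t_l))^{\beta_l}$ and each $\sigma_\beta$ is a sum of squares with $\deg\sigma_\beta\le2d$.

Assume that this holds for infinitely many $m$. The summands are nonnegative on $[0,1]^5$, so the integrals $\int_{[0,1]^5}|\sigma_\beta|w_\beta$ stay bounded. Each of these integrals is a norm on the polynomials of degree at most $2d$, and the sums of squares form a closed cone in that space. Passing to a subsequence, we obtain a representation $t^THt=\sum_\beta\sigma_\beta w_\beta$ of the same kind.

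Compare terms at the origin. The constant term gives $\sigma_0(0)=0$. Thus $\sigma_0$ has no linear part, and its quadratic part is positive semidefinite. The linear terms then give $\sigma_\beta(0)=0$ for $|\beta|=1$, so the corresponding products $\sigma_\beta w_\beta$ have no terms of degree less than three.

Consequently, $t^THt$ is the sum of a positive semidefinite form and $\sum_{|\beta|=2}\sigma_\beta(0)t^\beta$. This contradicts $H\notin\mathcal S_5^+ +\mathcal N_5$. □

**Theorem 3.11** *Fix $\varepsilon\ge0$. For each $n$, let $\mathcal T_n\subseteq\mathcal S_n$ contain $xx^T$ for all $x\in\{0,1\}^n$. Suppose that*
$$\langle H_F\circ uu^T,X\rangle\ge-\varepsilon$$
*for all $X\in\mathcal T_n$, all triangle-free graphs $F$ on $[n]$, and all $u\ge0$ with $\|u\|_2\le1$. If $\mathcal T_n$ has a semidefinite lift of size $k_n$, then $k_n$ grows faster than every polynomial in $n$.*

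*Proof* Fix $d$, and choose $m$ by Lemma 3.10. Split each $S\subseteq[n]$ of size $5m$ into five consecutive blocks of size $m$. Let $F$ join cyclically consecutive blocks completely, and let all other vertices be isolated. Then $F$ is triangle-free and $H_F[S]=H\otimes E$.

Let $u$ be the indicator vector of $S$ divided by $\sqrt{5m}$. The affine function
$$\ell_S(X)=5m\big(\langle H_F\circ uu^T,X\rangle+\varepsilon\big)$$
is nonnegative on $\mathcal T_n$, and $\ell_S(xx^T)=f_m(x_S)$.

Write $\mathcal T_n=\pi(\mathcal S_k^+\cap\mathcal L)$ with $k\le k_n$. After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. By semidefinite duality, $\ell_S(\pi(Z))=\langle P_S,Z\rangle+\nu_S$ on $\mathcal L$, for some $P_S\succeq0$ and $\nu_S\ge0$. Choose $Z_x\in\mathcal S_k^+\cap\mathcal L$ with $\pi(Z_x)=xx^T$. Then
$$f_m(x_S)=\langle P_S\oplus\nu_S,\ Z_x\oplus1\rangle$$
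is a representation of the form (13). So $k_n+1\ge C(n/\log n)^{d/2}$ for $n\ge10m$. Since $d$ was arbitrary, the theorem follows. □

## 4 Application to the stable set problem

### 4.1 One relaxation for exponentially many subgraphs

De Klerk and Pasechnik [18] showed that
$$\alpha(G)=\max\{\langle E,X\rangle:\ \operatorname{tr}X=1,\ \langle A_G,X\rangle=0,\ X\in\mathcal{CP}_n\}.$$
With $\mathcal D_n$ in place of $\mathcal{CP}_n$, the optimal value is the bound $\vartheta'(G)$. The graph of every feasible matrix is contained in the complement $\bar G$, so the zero pattern is known in advance. For $r\le4$, define
$$\vartheta_r(G)=\sup\{\langle E,X\rangle:\ \operatorname{tr}X=1,\ X\in\mathcal D_n\cap\mathcal R_r(\bar G)\}.$$
This is a semidefinite program of polynomial size.

**Corollary 4.1** *Let $r\le4$. Then $\vartheta_r(G)\ge\alpha(G)$. Moreover, $\vartheta_r(G)$ is at most the bound obtained by adding to the doubly nonnegative relaxation all copositive inequalities supported on sets $S$ with $\alpha(G[S])\le r$.*

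*Proof* Since $\omega(\bar G[S])=\alpha(G[S])$, the two claims follow from parts (a) and (b) of Theorem 3.6. □

For $r=2$, this covers any number of rounds of the cuts of [2] on induced triangle-free subgraphs of $\bar G$. For $r=3$, it also covers the cuts of [4] on induced subgraphs of $\bar G$ with clique number three. If a rational solution has further zeros, Theorem 3.4 can be applied to its own graph.

### 4.2 Comparison with cuts from triangle-free or small submatrices

Theorems 3.4 and 3.8 also cut off matrices that no search through triangle-free or small submatrices can detect. Let $n\ge7$ be odd, and choose rational numbers $t$ and $\eta$ with
$$\tfrac12<t\le\frac1{2\cos(\pi/n)},\qquad0<\eta<2t-1.$$
For $w\in\{e_1+e_3,\ e\}$, put
$$X=I+tA_{C_n}+\eta ww^T.$$
The matrix $I+tA_{C_n}$ is doubly nonnegative. Each of its proper principal submatrices has a forest as its graph, hence is similar to its comparison matrix and is completely positive by (1). So $X\in\mathcal D_n$, and every proper principal submatrix of $X$ is completely positive. However, $w^TH_{C_n}w\le n$, and therefore
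$$\langle H_{C_n},X\rangle\le n(1-2t+\eta)<0.$$

Since $G(X)$ contains a triangle, neither [2, Theorem 3.7] nor separation on $5\times5$ submatrices gives a cut. For $w=e_1+e_3$ we have $\omega(G(X))=3$, and Theorem 3.4 with $r=3$ gives a cut for small $\varepsilon$. For $w=e$ the matrix has no zeros, and Theorem 3.8, applied to $X/2$, gives a cut for small $\varepsilon$.

This greater reach comes at a higher cost. Once a triangle-free submatrix is known, the cut of [2] needs only one eigenvector. Our running-time bounds use the ellipsoid method, and the cuts obtained need not be extreme. We have not run numerical tests. The system (7) with $r=2$, which has $O(n^3)$ variables and blocks of order at most $n$, is the natural first candidate for them.
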